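# BLIND PANNING: RECOVERING RELEVANT DOCUMENTS FROM AN ARBITRARY, UNCALIBRATED POSITION BIAS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reordering the documents in a language model's context can reveal which of them are relevant. Existing guarantees treat context positions as independent detectors with calibrated error rates. We remove both requirements. Suppose only that calls are independent and that the response distribution is an unknown function of which positions hold the $k<N/2$ relevant documents. If the response takes $q$ values and a random shuffle yields $I>0$ nats about those positions, our algorithm, BLIND PANNING, recovers the relevant set from one batch of $\tilde O(q^{3/4}k/I)$ calls. It runs in polynomial time, and its only tuning parameter is its budget. Every non-adaptive method needs $\Omega(k\log(N/k)/I)$ calls, even one that knows the whole response distribution. For bounded $q$, a single design is therefore optimal among non-adaptive methods, up to logarithmic factors, for every model at once. In the worst case adaptivity saves only logarithmic factors on yes/no responses, and the exponent $3/4$ cannot be lowered. Independent shuffles without calibration can require $\Omega\big(\binom Nk^{1/2}\big)$ calls on yes/no models where BLIND PANNING needs $\tilde O(k)$.

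## 1 INTRODUCTION

Retrieval and multi-document question answering ask a large language model (LLM) to find a few useful documents among many. The answer often depends on the order of the documents (Liu et al., 2024). Permutation Self-Consistency (PSC) averages this *position bias* over independent shuffles (Tang et al., 2024). Byerly & Khashabi (2025) proposed using it instead: the way a response changes under reordering says something about which documents matter.

Their GOLD PANNING framework treats each position as a detector with a known true and false positive rate. Detectors act independently, and each responds only to the document it holds. The authors note that attention violates independence and that a calibrated profile may not carry over to another query. They also report that learning the profile online did no better than shuffling. This leaves their central idea open. Is position bias itself a usable signal, or only the special kind of bias that can be calibrated position by position?

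The general question looks much harder. If relevant documents interact, a model has a separate response distribution for each of the $\binom Nk$ ways to place them, so calibration is infeasible. The bias may also be invisible at every single position, as when the response depends on a parity.

One symmetry survives: exchanging two documents of equal relevance changes nothing. We show that this symmetry is enough to come within logarithmic factors of the information-theoretic bound. BLIND PANNING pairs up the documents, holds most pairs still, and swaps the others at random. It then tests which swaps affect the response. The fraction of moving pairs varies over a geometric range, and the chain rule for information ensures that some fractions expose the signal.

**Our main result is that, for binary relevance and a bounded number of possible responses, one calibration-free batch is nearly as efficient as the best non-adaptive method that knows the model, whatever the model is.** Specifically: **(a)** we recover the relevant set from an arbitrary position bias with a number of calls nearly linear in $k$ over the size of the bias (Theorem 4.1); **(b)** we match this with a lower bound for each individual model (Theorem 4.2); **(c)** we prove worst-case limits for adaptive methods, for long responses, and for independent shuffles (Theorem 4.3); **(d)** we apply the method to correlated detectors and to relevant documents that are not interchangeable (§5). The results are theoretical, and we do not optimize constants.

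## 2 BLIND PANNING: POSITION BIAS WITHOUT A DETECTOR MODEL

We define the problem (§2.1), measure the size of a bias (§2.2), and explain why a fixed swapping rate does not suffice (§2.3).

### 2.1 FORMAL PROBLEM DEFINITION

**Documents and arrangements.** A hidden set $S\subset[N]$ contains $k$ relevant documents, where $1\le k<N/2$. The other documents are *distractors*. An arrangement is a permutation $\sigma$ that puts document $i$ in position $\sigma(i)$.

**Responses.** Let $\Omega$ be the collection of $k$-element sets of positions. A *model* is any family of distributions $(P_x)_{x\in\Omega}$ on a finite set of responses. A call with arrangement $\sigma$ returns a fresh sample from $P_{\sigma(S)}$. Citations, if present, are recorded by position. The model may be specific to the question being asked, and it need have no further structure.

**Readouts.** A response may be long, so the algorithm watches $D$ functions of it, called *readouts*. Each takes at most $q\ge2$ values. Examples are the answer to a yes/no question and the indicator that position $j$ was cited. We write $P_x^g$ for the distribution of readout $g$. When the response itself has $q$ values, we use it as the only readout.

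**Algorithms.** An algorithm is *blind* if it is not given the model. It is *non-adaptive* if it selects all its arrangements before seeing any response. Unless an error probability is specified, *success* means returning $S$ with probability at least $0.9$, for every $S$. Cost is the expected number of calls.

### 2.2 MEASURING POSITION BIAS

Write $h(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2\in[0,2]$ for the squared Hellinger distance. Let $X,X'$ be independent and uniform on $\Omega$. The *bias* of a readout, and of the whole list, is

$$b_g=\mathbb E\,h(P^g_X,P^g_{X'}),\qquad b=\max_g b_g. \tag{1}$$

Thus $b=0$ exactly when no readout depends on the order. In that case no readout's distribution depends on $S$.

For $Y\sim P_X$, the *information per shuffle* is $I=\mathcal I(X;Y)$, measured in nats. The notation $\tilde O$ hides powers of logarithms of the problem parameters.

### 2.3 THE CHALLENGE

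Consider two yes/no models. In the first, the probability of "yes" is the fraction of relevant documents lying in the first half of the context. One swap moves this probability by at most $1/k$. Testing swaps one at a time is wasteful, because the same calls could test many swaps together.

In the second, the response is the parity of the number of relevant documents in the first half. Moving many pairs together now hides the effect of each. An algorithm must handle both models, and everything between them, without knowing which it faces.

## 3 THE BLIND PANNING ALGORITHM

The algorithm works in independent *blocks*. A block fixes a base arrangement and a matching of the documents, and declares some of the pairs *free*. Each call swaps a random subset of the free pairs. Every call in the block then contributes to a two-sample test for every free pair. We use the following published result.

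**Fact 3.1** (Closeness Testing). *Given samples from two unknown distributions $P,Q$ on $[q]$, consider distinguishing $P=Q$ from $h(P,Q)\ge\varepsilon$ with error probability at most $1/3$.*

*(i) A polynomial-time test does this with $O(q^{3/4}/\varepsilon)$ samples (Daskalakis et al., 2018).*

*(ii) Every test needs $\Omega(\min\{q^{3/4}/\varepsilon,\ q^{2/3}/\varepsilon^{4/3}\})$ samples, for large $q$ and small $\varepsilon$ (Diakonikolas & Kane, 2016).*

Below, $C_0$ is a sufficiently large absolute constant.

---

**Algorithm 1** BLIND PANNING

1. **Input:** $N$; the readouts; a budget parameter $K\ge2$; an error probability $\delta\le1/2$.
2. Set $L=\lceil\log_2(128K)\rceil$, $M=\lceil3072KL\ln(16K/\delta)\rceil$ and $\lambda=\lceil\ln(MND/\delta)\rceil$.
3. **for** each of $M$ blocks **do**
4. &emsp;Draw a uniform arrangement $\sigma$ and a uniform matching of the documents into $\lfloor N/2\rfloor$ pairs.
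5. &emsp;Draw $\ell$ uniformly from $\{1,\dots,L\}$. Free each pair independently with probability $2^{-\ell}$.
6. &emsp;Draw $r\in\{0,\dots,L\}$ with probability proportional to $2^{-r}$.
7. &emsp;Make $n_r=\lceil C_0q^{3/4}\rceil2^r\lambda$ calls. Each starts from $\sigma$ and swaps every free pair independently with probability $1/2$.
8. &emsp;For each free pair and each readout, compare the calls that swapped the pair with those that did not. Use Fact 3.1(i) with $\varepsilon=2^{-r}$, repeated to reach error $e^{-\lambda}$. *Flag* the pair if some test finds a difference.
9. **end for**
10. **Output:** from each component of the graph of flagged pairs that has an edge, the smaller side of its bipartition. If this is undefined, report failure.

---

**Computational complexity.** No arrangement depends on a response, so all calls can be issued together. Decoding consists of two-sample tests and a graph search. Its running time is polynomial in $N$, $D$ and the number of calls.

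## 4 THEORETICAL ANALYSIS

The first theorem shows that every nonzero bias is usable, at a cost governed by its size alone.

**Theorem 4.1** (Recovery from an Arbitrary Bias). *For every model in §2.1 with $b>0$ and every $K\ge\max\{2,k/b\}$,* BLIND PANNING *returns $S$ with probability at least $1-\delta$. Its expected number of calls is*

$$O\!\left(q^{3/4}\,K\,\log^2K\,\log\frac K\delta\,\log\frac{NDK}{\delta}\right).$$

The proof has three steps. Random swaps within a matching retain a constant fraction of the bias, however far apart the informative arrangements lie. The chain rule distributes this bias among individual pairs and swapping rates. Finally, symmetry spreads the flagged pairs evenly over the relevant documents. Appendices B and C give the details.

For bounded $q$, the resulting cost is nearly the best possible for one batch on each individual model.

**Theorem 4.2** (Near-Optimality for Every Model). *Fix any model in §2.1 with $q$ possible responses and $I>0$.*

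*(a) Every successful non-adaptive algorithm has cost at least $k\ln(N/k)/(4I)$, even if it knows $k$ and the model.*

*(b) For an absolute constant $C$,* BLIND PANNING *with $\delta=0.1$ succeeds whenever $K\ge C(k/I)\ln(q/I)$. At the smallest such $K$, its cost is*

$$O\!\left(q^{3/4}\,\frac kI\,\log^4\frac{qk}{I}\,\log\frac{Nq}{I}\right).$$

So for bounded $q$ the non-adaptive complexity of every model is $k/I$, up to logarithmic factors. Knowing the model and having unlimited computation together save only those factors. The next theorem examines three other ways one might hope to improve or simplify the algorithm.

**Theorem 4.3** (Worst-Case Limits).

*(a) (Adaptivity.) For all $1\le k<N/2$ and $\theta\in(0,1/2]$, there is a yes/no model with $16\theta^2/9\le b\le4\theta^2$ on which every successful algorithm has cost at least $k\ln(N/k)/(9b)$. This includes adaptive algorithms that know the model.*

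*(b) (Response length.) Let $N=3$, $k=1$, and let $q$ be large. A blind algorithm, adaptive or not, that succeeds on all $q$-response models with $b\ge\frac49q^{-1/4}$ has cost $\Omega(q)$ on one of them. Hence the exponent $3/4$ in Theorem 4.1 cannot be lowered.*

*(c) (Independent shuffles.) Let $\binom Nk\ge64$. For every blind decoder that receives at most $\frac12\binom Nk^{1/2}$ independent uniform shuffles and their responses, there are a set $S$ and a deterministic yes/no model with $b\ge3/4$ on which it returns $S$ with probability below $1/4$.*

BLIND PANNING needs $\tilde O(k)$ calls on the models in (c). Each of its arrangements is uniformly distributed, just as in PSC. The exponential saving comes entirely from the dependence between arrangements.

## 5 APPLICATIONS

### 5.1 CORRELATED, UNCALIBRATED DETECTORS

Suppose the response contains one citation bit per position, as in GOLD PANNING. Bit $j$ equals 1 with probability $\mathrm{TPR}_j$ if position $j$ holds a relevant document, and with probability $\mathrm{FPR}_j$ otherwise. Let

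$$h_j=h(\mathrm{Ber}(\mathrm{TPR}_j),\mathrm{Ber}(\mathrm{FPR}_j)),\qquad \bar h=\frac1N\sum_jh_j>0 .$$

The response has $2^N$ values, but the algorithm can watch its bits separately.

**Theorem 5.1** (The Detector Model). *In any model of §2.1 with these marginals, use the $N$ bits as readouts and take $K=\max\{2,\ln(8N/\delta)/\bar h\}$. Then* BLIND PANNING *returns $S$ with probability at least $1-\delta$ at cost $\tilde O(1/\bar h)$, whatever the dependence among the bits. If the bits are independent given the arrangement, every successful non-adaptive algorithm has cost $\Omega(1/\bar h)$.*

### 5.2 RELEVANT DOCUMENTS THAT ARE NOT INTERCHANGEABLE

In multi-hop reasoning, relevant documents play different roles. Suppose now that the response distribution $P_\sigma$ depends arbitrarily on the restriction of $\sigma$ to a set $S$ of at most $k$ documents. Some members of $S$ may have no effect, so we ask for a small set that accounts for the bias.

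For $U\subseteq[N]$, let $\sigma$ be uniform, and obtain $\sigma'$ by reshuffling the documents outside $U$. Define

$$b_g(U)=\mathbb E\,h(P^g_\sigma,P^g_{\sigma'}).$$

This measures how much order still matters once $U$ has been placed.

**Theorem 5.2** (Distinct Relevant Documents). *Fix one readout $g$ and $\varepsilon>0$. Given $k$ and $\varepsilon$, a blind adaptive algorithm of cost $\tilde O(q^{3/4}k/\varepsilon)$ returns, with probability at least $0.9$, a set $U$ with $|U|\le2k$ and $b_g(U)\le\varepsilon$.*

## 6 RELATED WORK

**Position bias in LLMs.** The idea of inferring relevance by reordering is due to Byerly & Khashabi (2025). A revised version of their paper proves a logarithmic round bound for calibrated independent detectors, assuming a lower bound on the evidence that the relevant document receives. Zhang et al. (2026) use order sensitivity to attack recommenders. Exact optimal search rules are known for some fully specified noise models (Doerks et al., 2026). We know of no earlier near-optimal recovery guarantee for an arbitrary unknown dependence on order.

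**Sparse recovery and group testing.** Bounds of the form "entropy divided by information per test" are classical for known channels (Malyutov, 1978; Atia & Saligrama, 2012). The general achievability results use independent tests and exhaustive decoding. Cheng et al. (2023) give efficient schemes when the response probability is a monotone function of the number of relevant items in a test. Our lower bounds in Theorems 4.2(a) and 4.3(a) use the standard Fano argument. The new part is an efficient blind upper bound for all response laws.

**Juntas and random restrictions.** Blais (2009) tests juntas, and Blais et al. (2015) test partial symmetry, using adaptive noiseless queries. The closest algorithmic idea is that of Chen et al. (2021), who find the relevant coordinates of a junta distribution by examining means under random restrictions at several scales. Our identity (3) is the integral formula for Shapley values (Owen, 1972), also known in coding as the area theorem (Ashikhmin et al., 2004). Lemma B.1 is a comparison argument in the style of Diaconis & Saloff-Coste (1993).

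## 7 CONCLUSION

Position bias can identify relevant documents without independent detectors or calibration. Under binary relevance and with a bounded number of responses, one batch of correlated swaps recovers the relevant set at nearly the lowest non-adaptive cost for every model. Independent shuffles can be exponentially worse.

## A INFORMATION INEQUALITIES

These inequalities are standard. Part (iii) is of the type used by Birgé & Massart (1998).

**Lemma A.1.**

*(i) $\mathrm{KL}(P\|Q)\ge h(P,Q)$.*

*(ii) If $\xi$ is a fair bit and $G\sim P^\xi$, then $\mathcal I(\xi;G)\le h(P^0,P^1)$.*

*(iii) If $Z\ge0$ is bounded with mean $c>0$, then*

$$\mathbb E[Z\ln(Z/c)]\le2\big(3+\ln(\|Z\|_\infty/c)\big)\operatorname{Var}\sqrt Z.$$

*Proof.* (i) By Jensen's inequality, $\mathrm{KL}\ge-2\ln\sum\sqrt{PQ}\ge2-2\sum\sqrt{PQ}=h$.

(ii) Bound each divergence from $(P^0+P^1)/2$ by the $\chi^2$ divergence. This gives $\frac12\sum(P^0-P^1)^2/(P^0+P^1)$, which is at most $h$ because $(\sqrt a+\sqrt{a'})^2\le2(a+a')$.

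(iii) Let $\phi(t)=2t^2\ln t-t^2+1$. For $t\le1$, the bound $\ln t\le t-1$ gives $\phi(t)\le(2t+1)(t-1)^2\le3(t-1)^2$. For $t\ge1$, it gives

$$\phi(t)-2(t-1)^2\ln t=2(2t-1)\ln t-t^2+1\le3(t-1)^2.$$

Substitute $t=\sqrt{Z/c}$, multiply by $c$, and take expectations:

$$\mathbb E[Z\ln(Z/c)]\le\big(3+\ln(\|Z\|_\infty/c)\big)\,\mathbb E(\sqrt Z-\sqrt c)^2.$$

The last expectation equals $2\sqrt c\,(\sqrt c-\mathbb E\sqrt Z)\le2\operatorname{Var}\sqrt Z$. $\square$

## B THE YIELD OF ONE BLOCK

We work in the setting of §5.2, which includes §2.1. Fix a set $U$, and draw the block's matching $\mathcal M$ uniformly among maximum matchings of $V=[N]\setminus U$. Algorithm 1 is the case $U=\emptyset$, where $b_g(U)=b_g$.

Fix a readout $g$, and let $u(\sigma)$ be the vector $(\sqrt{P^g_\sigma(y)})_y$. Squared Euclidean distances between these vectors are values of $h$. For $\xi\in\{0,1\}^{\mathcal M}$, let $\pi_\xi$ swap the pairs $e$ with $\xi_e=1$.

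**Lemma B.1** (Swaps Retain the Bias). *Let $\sigma,\mathcal M$ be independent and uniform. Given $\mathcal M$, let $\xi,\xi'$ be independent uniform bit vectors. Then*

$$v:=\mathbb E\|u(\sigma\pi_\xi)-u(\sigma\pi_{\xi'})\|^2\ge b_g(U)/16.$$

*Proof.* For a permutation $\pi$ of $V$, define

$$d(\pi)=\big(\mathbb E\|u(\sigma)-u(\sigma\gamma\pi\gamma^{-1})\|^2\big)^{1/2},$$

where $\gamma$ is an independent uniform permutation of $V$. This function is invariant under conjugation. The arrangement $\sigma\gamma\pi\gamma^{-1}$ is uniform and independent of $\gamma$, so Minkowski's inequality gives

$$d(\pi\pi')\le d(\pi)+d(\pi').$$

Fix one maximum matching of $V$. Conjugating it by $\gamma$ makes it uniform, so $v=\mathbb E_\xi\,d(\pi_\xi)^2$. Every involution of $V$ is conjugate to some $\pi_a$ on this matching. Also $\pi_a=\pi_\xi\pi_{a\oplus\xi}$, and both $\xi$ and $a\oplus\xi$ are uniform. Hence

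$$d(\pi_a)\le2\,\mathbb E_\xi\,d(\pi_\xi)\le2\sqrt v.$$

Every permutation is a product of two involutions, allowing the identity, because each cycle is a product of two reflections. Thus $d(\pi)\le4\sqrt v$ for all $\pi$. Finally, $b_g(U)$ is the average of $d(\pi)^2$ over uniform $\pi$. $\square$

Condition on a block's base arrangement and its set $F$ of free pairs. For $e\in F$, let $P_e^{g,0}$ and $P_e^{g,1}$ be the distributions of the readout when $e$ is unswapped and swapped. Both average over the other free swaps. Put $h_e^g=h(P_e^{g,0},P_e^{g,1})$. Call a free pair *strong* if $h_e^g\ge2^{-r}$ for some readout $g$. Strength does not depend on the block's calls.

**Lemma B.2** (Yield). *For every readout $g$, the expected number of strong pairs in a block is at least*

$$\frac1{4L}\left(\frac{b_g(U)}{32}-2k\,2^{-L}\right).$$

*Proof.* **Step 1: Pass to information.** Condition on $\sigma$ and $\mathcal M$. Let $\xi$ be uniform, and let $G$ be the readout of a call at $\sigma\pi_\xi$. By Lemma A.1(i), $\mathcal I(\xi;G)$ is at least the mean squared distance from $u(\sigma\pi_\xi)$ to one fixed vector, the square root of the law of $G$. This is at least the variance of $u(\sigma\pi_\xi)$. Averaging over $\sigma,\mathcal M$ and applying Lemma B.1,

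$$\mathbb E\,\mathcal I(\xi;G)\ge v/2\ge b_g(U)/32. \tag{2}$$

**Step 2: Divide the information among pairs and rates.** Keep $\sigma,\mathcal M$ fixed. Define

$$J_e(p)=\mathbb E_A\,\mathcal I(\xi_e;G\mid\xi_A),$$

where $A$ contains each pair other than $e$ independently with probability $1-p$. Give the pairs independent uniform marks in $[0,1]$, and apply the chain rule in decreasing order of marks. Averaging over the marks gives

$$\mathcal I(\xi;G)=\sum_{e\in\mathcal M}\int_0^1J_e(p)\,dp. \tag{3}$$

The bits are independent, so $\mathcal I(\xi_e;G\mid\xi_A)=\mathcal I(\xi_e;G,\xi_A)$. This increases with $A$, so $J_e$ is nonincreasing. Also $0\le J_e\le\ln2$, and $J_e=0$ when both documents of $e$ are distractors. At most $k$ pairs contain a relevant document. Splitting the integrals at powers of two yields

$$\mathcal I(\xi;G)\le k2^{-L}+\sum_{\ell=1}^L\sum_e2^{-\ell}J_e(2^{-\ell}). \tag{4}$$

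**Step 3: Identify these terms with blocks.** At rate $2^{-\ell}$, pair $e$ is free with probability $2^{-\ell}$. Given that it is free, the non-free pairs have the law of $A$ in $J_e(2^{-\ell})$. Their conditioned bits $\xi_A$ can be absorbed into the base arrangement, which remains uniform and independent of the matching and the free set. Lemma A.1(ii) then bounds the conditional information by $h_e^g$. Combining (2) and (4),

$$\sum_{\ell=1}^L\mathbb E\Big[\sum_{e\in F}h_e^g\ \Big|\ \ell\Big]\ge\frac{b_g(U)}{32}-k2^{-L}. \tag{5}$$

**Step 4: Average over the block length.** Each value of $r$ has probability at least $2^{-r}/2$. For $a\in[2^{-L},2]$, some allowed $r$ satisfies $a/2\le2^{-r}\le a$. Therefore

$$\Pr(2^{-r}\le a)\ge(a-2^{-L})/4\qquad\text{for all }a\in[0,2]. \tag{6}$$

Apply (6) to the free pairs containing a relevant document. All other pairs have $h_e^g=0$. The expected number of pairs to which we apply it, summed over $\ell$, is at most $\sum_\ell k2^{-\ell}\le k$. The subtractions in (6) therefore cost at most a further $k2^{-L}$ in (5). Since $\ell$ is uniform on $L$ values, the lemma follows. $\square$

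## C PROOF OF THEOREM 4.1

We first show that evenly spread edges determine $S$.

**Lemma C.1** (Decoding). *Consider $M$ independent random matchings between $S$ and its complement. Suppose each possible edge occurs in each matching with probability $\beta/(N-k)$, and $M\ge(12/\beta)\ln(8k/\delta)$. With probability at least $1-\delta/2$, line 10 returns $S$ on every graph that contains these matchings and has edges only between $S$ and its complement.*

*Proof.* Within one matching, the events that a given vertex has different partners are disjoint.

**Case 1: $k\le N/4$.** Process the matchings in order. A relevant document with fewer than two claims *claims* its partner if that partner is unclaimed. Claims within one matching cannot conflict. At most $2k$ distractors are ever claimed, and there are at least $3k$. Thus a document that needs a claim obtains one with conditional probability at least $\beta/3$ in each matching.

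Split the sequence into two halves. The probability that some relevant document ends with fewer than two claims is at most

$$2k\,e^{-\beta\lfloor M/2\rfloor/3}\le2k\,e^{-\beta M/12}\le\delta/2.$$

Otherwise every relevant document has two neighbors claimed by no other. In any graph of the stated kind, every relevant document then lies in a component with an edge. Each such component has at least twice as many distractors as relevant documents, so the output is $S$.

**Case 2: $k>N/4$.** We show that the union is connected. Call a component *large* if it contains more than half of each side. At most one component is large.

Any other component contains a vertex on one side and misses at least half of the opposite side. If that vertex is relevant, the next matching joins it to another component with probability at least $\beta/2$. If it is a distractor, the probability is at least $(k/2)\beta/(N-k)\ge\beta/6$.

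The number of components falls by at least half the number that receive an outgoing edge. If $c_t$ counts the components after $t$ matchings, then

$$\mathbb E[c_{t+1}-1]\le(1-\beta/12)\,\mathbb E[c_t-1].$$

The union is therefore disconnected with probability at most $Ne^{-\beta M/12}\le4ke^{-\beta M/12}\le\delta/2$. In a connected graph of the stated kind, the smaller side is $S$. $\square$

*Proof of Theorem 4.1.* **The tests are correct.** Condition on the choices in lines 4–6, and fix a free pair and a readout. Except with probability $2e^{-n_r/16}$, each value of the pair's swap bit occurs at least $n_r/4$ times. If it does not, the test reports no difference.

Given these bits, the two groups of readouts are independent samples from $P_e^{g,0}$ and $P_e^{g,1}$. Take the majority of $O(\lambda)$ tests from Fact 3.1(i) on disjoint subsamples. For large enough $C_0$, the total error probability is at most $e^{-\lambda}$. Here an error means finding a difference between equal distributions, or missing one with $h_e^g\ge2^{-r}$.

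There are at most $MND/2$ such tests. With probability at least $1-\delta/2$, none errs. In that event all strong pairs are flagged. No pair of equal relevance is flagged, because swapping it leaves $\sigma(S)$ unchanged.

**There are enough strong pairs.** The strong pairs of a block form a matching between $S$ and its complement. Its law is invariant under permutations within $S$ and within the complement. Every possible edge therefore has the same probability, say $\beta/(N-k)$, and the expected number of strong pairs is $k\beta$.

Apply Lemma B.2 to a readout with $b_g=b$. Since $2^L\ge128K\ge128k/b$,

$$k\beta\ge\frac b{256L},\qquad\text{so}\qquad\beta\ge\frac1{256LK}.$$

Also $k\le bK\le2K$. Our choice of $M$ thus satisfies Lemma C.1, and the output is $S$ with probability at least $1-\delta$.

**Cost.** Each $r$ has probability at most $2^{-r}$, so a block makes $O(q^{3/4}L\lambda)$ calls in expectation. Multiplying by $M$ gives the bound. $\square$

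## D PROOF OF THEOREM 4.2

**(a)** Draw $S$ uniformly. Since $|\Omega|\ge3$, Fano's inequality shows that a successful algorithm must acquire at least

$$0.9\ln|\Omega|-\ln2\ \ge\ \tfrac14\ln|\Omega|\ \ge\ \tfrac k4\ln(N/k) \tag{7}$$

nats about $S$. Condition on a non-adaptive list of $T$ arrangements. The responses are independent given $S$, and each $\sigma_t(S)$ is uniform. Hence

$$\mathcal I(S;Y_1,\dots,Y_T)\le\sum_t\mathcal I(S;Y_t)=TI.$$

Average over the list and compare with (7).

**(b)** For each response $y$, let $Z_y=P_X(y)$ and $v_y=2\operatorname{Var}\sqrt{Z_y}$. Then $\sum_yv_y=b$, $Z_y\le1$, and $\mathbb EZ_y\ge v_y/2$. Lemma A.1(iii) and concavity give

$$I=\sum_y\mathbb E\Big[Z_y\ln\frac{Z_y}{\mathbb EZ_y}\Big]\le\sum_yv_y\Big(3+\ln\frac2{v_y}\Big)\le b\Big(3+\ln\frac{2q}b\Big),$$

where terms with $v_y=0$ vanish.

Put $a=I/q\le1/e$ and $w=b/q\le1$. Then $a\le w(3+\ln(2/w))=O(\sqrt w)$, so $\ln(2/w)=O(\ln(1/a))$. Substituting this back gives $b=\Omega(I/\ln(q/I))$. For large enough $C$, the stated $K$ is therefore at least $\max\{2,k/b\}$, and Theorem 4.1 applies. $\square$

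## E PROOF OF THEOREM 4.3

**(a)** Divide $\Omega$ into two parts, each containing at least a third of its elements. Let the probability of "yes" be $1/2+\theta$ on one part and $1/2-\theta$ on the other. The distance $h$ between these distributions is $2(1-\sqrt{1-4\theta^2})\in[4\theta^2,8\theta^2]$. Two independent uniform sets lie in different parts with probability in $[4/9,1/2]$. This gives the bounds on $b$.

Every response has divergence at most $4\theta^2$ from a fair bit. Compare the transcript with the one obtained by answering every call with a fair bit. By the chain rule, an algorithm making $T$ calls acquires at most $4\theta^2\,\mathbb ET$ nats, even if it is adaptive. By (7),

$$\mathbb ET\ge\frac{k\ln(N/k)}{16\theta^2}\ge\frac{k\ln(N/k)}{9b}.$$

**(b)** Suppose the algorithm has cost at most $T$ on all these models. Given sample access to $P$ and $Q$, choose the relevant document uniformly. Answer a call from $P$ if that document occupies position 1, and from $Q$ otherwise. Abort if the number of calls would exceed $10T$.

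This model has $b=\frac49h(P,Q)$. If $h(P,Q)\ge q^{-1/4}$, the algorithm finds the chosen document with probability at least $0.8$. If $P=Q$, it does so with probability at most $1/3$. A constant number of repetitions gives a closeness test with $O(T)$ samples. Fact 3.1(ii) at $\varepsilon=q^{-1/4}$ gives $T=\Omega(q)$.

**(c)** Choose $S$ uniformly, and let the response be $f(\sigma(S))$ for a uniformly random $f:\Omega\to\{0,1\}$. The sets $\sigma_t(S)$ are independent and uniform. Two of them coincide with probability at most $T^2/(2|\Omega|)\le1/8$.

The experiment can therefore be coupled, except with probability $1/8$, to one in which all responses are fresh fair bits. In that experiment the decoder is correct with probability at most $1/|\Omega|$. Its overall probability of being correct is at most $1/8+1/64$.

Let $m$ be the mean of $f$ over $\Omega$. By Chebyshev's inequality, $m\in[1/4,3/4]$ with probability at least $1-4/|\Omega|\ge15/16$. On this event $b=4m(1-m)\ge3/4$. Conditional on it, the decoder is correct with probability at most $(9/64)/(15/16)<1/4$. Some fixed $f$ and $S$ do no better. $\square$

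## F PROOFS OF THEOREMS 5.1 AND 5.2

*Proof of Theorem 5.1.* Fix a relevant document. Its partner is a distractor with probability at least $1/2$, and the pair is then free with probability at least $1/(2L)$. Its base position $j$ is uniform and independent of these events.

For this pair, readout $j$ has distribution $\mathrm{Ber}(\mathrm{TPR}_j)$ without the swap and $\mathrm{Ber}(\mathrm{FPR}_j)$ with it, regardless of all other swaps. By (6), the document belongs to a strong pair with probability

$$\beta\ge\frac{\bar h-2^{-L}}{16L}\ge\frac{\bar h}{32L}.$$

Thus $M\ge(12/\beta)\ln(8k/\delta)$. The rest of Appendix C applies with $q=2$ and $D=N$.

For the lower bound, let $O_j$ be bit $j$. Conditional independence gives $I\le\sum_j\mathcal I(X;O_j)$. Apply Lemma A.1(iii) to $Z=\Pr(O_j=y\mid X)$ for $y=0,1$. This variable takes two values with probabilities $k/N$ and $1-k/N$, so $\|Z\|_\infty/\mathbb EZ\le N/k$. Its two variances $\operatorname{Var}\sqrt Z$ sum to at most $(k/N)h_j$. Hence

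$$I\le2k\bar h\,\big(3+\ln(N/k)\big).$$

Since $N/k>2$, Theorem 4.2(a) gives cost $\Omega(1/\bar h)$. $\square$

*Proof of Theorem 5.2.* Use the parameters of Algorithm 1 with $K=\max\{2,20k/\varepsilon\}$, $\delta=0.1$ and $D=1$. Start with $U_0=\emptyset$. Block $t$ matches only documents outside $U_{t-1}$. Form $U_t$ by adding both members of every flagged pair, and return $U_M$. The cost is as in Theorem 4.1.

Let $\mathcal G_t$ be the event that no test errs through block $t$. As in Appendix C, $\Pr(\mathcal G_M)\ge0.95$. On this event the flagged pairs are disjoint, and each contains a member of $S$. Thus $|U_M|\le2k$.

Let $R_t$ count the strong pairs in block $t$. On $\mathcal G_t$ all of them are flagged, so $\sum_tR_t\mathbf 1_{\mathcal G_t}\le k$. Given the past and the choices in lines 4–6, a block has no test error with probability at least $1/2$. It follows that

$$\sum_{t=1}^M\mathbb E[R_t\mathbf 1_{\mathcal G_{t-1}}]\le2k. \tag{8}$$

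The quantity $b_g(U)$ is twice the expected conditional variance of $u(\sigma)$ given $\sigma|_U$. It is therefore nonincreasing in $U$, and so $a_t=\mathbb E[b_g(U_t)\mathbf 1_{\mathcal G_t}]$ is nonincreasing in $t$. By Lemma B.2, each term of (8) is at least $(a_M/32-2k2^{-L})/(4L)$. Consequently,

$$a_M\le\frac{256kL}M+64k2^{-L}\le\frac kK\le\frac\varepsilon{20}.$$

By Markov's inequality, the probability that $\mathcal G_M$ holds and $b_g(U_M)>\varepsilon$ is at most $0.05$. $\square$

## G LIMITATIONS

**Interchangeable distractors.** The guarantees require that exchanging two distractors leave the response distribution unchanged. The detector model assumes this too, but it can hold only approximately for a real LLM.

**Adaptivity on particular models.** Theorem 4.2 compares with non-adaptive methods, and this restriction is necessary. Let $k=\lfloor(N-1)/2\rfloor$, and let the model answer "yes" exactly when the first $\lceil\log_2N\rceil$ positions all hold relevant documents. Then $I=\Theta(\log N/N)$, so one batch needs $\Omega(N^2/\log N)$ calls. An adaptive method that knows this model needs only $O(N)$. It shuffles until it sees "yes", then tries each remaining document in position 1.

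**Long responses.** Theorem 4.3(b) shows that the exponent of $q$ is tight at $k=1$. We have not determined the optimal joint dependence on $q$ and $k$.

**Constants and logarithms.** The constants are large, and the logarithmic factors may not be optimal. We report no experiments and make no claim of savings at present-day context sizes.
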